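# Bayesian social learning with correlated signals is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian agents who receive private signals every period and report their exact beliefs to their neighbors, when two states differ only in how signals are correlated across agents. The non-Bayesian rule of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012), started from a common prior, never separates such states. Bayesian agents separate them on every strongly connected network once a further, generic state has positive prior probability. Without genericity we prove two results. Both use three states and full-support signals that are i.i.d. over time, on finite but arbitrarily large signal spaces. First, every family of strongly connected networks on a given set of agents is, for some signal distribution, exactly the family on which learning occurs. Second, even with two agents, no algorithm decides from rational likelihoods whether the agents learn. Consequently, the time needed to learn has no computable bound, and it is undecidable whether Bayesian and non-Bayesian learning have the same limit.

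*JEL classification:* D83, D85

*Keywords:* Social networks, Bayesian learning, Correlated signals, Undecidability

## 1. Introduction

Some facts about the world are invisible in any one person's experience. A lender can estimate the default rate of her own borrowers, but her books do not show whether they default at the same time as those of other lenders. A farmer learns how often his crop fails, but not whether failures across the region have a common cause. Answering such questions requires comparing records. People who exchange only opinions may never make that comparison, since each of them has seen nothing that bears on the question.

Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012), henceforth JMST, meet this situation in their Example 3. Their learning theorems, for a non-Bayesian rule and for Bayesian agents, assume that some agent's own signals distinguish the truth from each alternative. In the example, two states differ only in the correlation between two agents' signals, and the non-Bayesian rule fails. JMST remark that Bayesian agents would also be unable to learn without the assumption.

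This paper asks when that is so. Can Bayesian agents who exchange only beliefs learn how their signals are correlated?

Often they can. A belief about an unrelated hypothesis, even a false one, may disclose the signals behind it, and the listener can then compare records. This simple observation shows that the condition of JMST is not necessary. It suggests looking for a weaker condition on the signals that is both necessary and sufficient.

Our two main results show that no usable condition of this kind exists. The first concerns the network. Under the condition of JMST, only strong connectivity matters. Without it, *any* list of strongly connected networks is the exact list of those on which agents learn, for a suitable three-state signal distribution. For example, a society of three or more agents may learn on every strongly connected network except the complete one.

The second result shows that fixing the network does not help. For two agents and three states, no algorithm can read a finite table of rational likelihoods and determine whether the agents learn. The agents are truthful, share a prior, know the model and observe i.i.d. data. The difficulty comes from the constant arrival of new signals, which get mixed into the discussion of old ones. If the agents could finish each conversation before the next signal arrived, the problem would be decidable.

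Both results rely on exact reports of beliefs and on nongeneric distributions, with signal spaces that grow with the instance. Nongenericity is unavoidable, since generic distributions satisfy the condition of JMST.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 applies them to the non-Bayesian rule, and Section 6 concludes. Appendix A contains the proofs.

## 2. Related literature

The closest result is Proposition 4 of JMST, restated in Section 3.3. Rosenberg et al. (2009) and Mueller-Frank (2013) give general conditions for Bayesian agents in a network to reach consensus. With a binary state and conditionally independent signals, agreement on beliefs implies full aggregation (see Mossel and Tamuz, 2017).

Correlation can obstruct aggregation. Geanakoplos and Polemarchakis (1982) show that two agents who exchange posteriors may agree on something other than the pooled posterior, and that this does not happen generically. Our Proposition 1 adapts their genericity argument and serves only as a benchmark. Feigenbaum et al. (2005), Ostrovsky (2012) and Kong and Schoenebeck (2023) give conditions for aggregation when private information is received once. We show that, when it arrives every period, the exact condition for learning is not computable.

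The communication protocol is also known to matter. Houy and Ménager (2008) study the order of speech, and Noguchi et al. (2026) compare networks in which each agent acts once. Di Tillio et al. (2022) and Geanakoplos and Polemarchakis (2023) show that rationality places few restrictions on the *path* of one dialogue. Our Proposition 2 prescribes the *outcome* on all strongly connected networks at once, using one signal distribution.

Hązła et al. (2019) prove that computing a Bayesian agent's action in a network is PSPACE-hard, and that computing beliefs is #P-hard when beliefs are reported. Those problems have a finite horizon and growing networks, and they are decidable. Our Proposition 3 concerns the long-run outcome for two agents. We know of no earlier undecidability result for the exchange of Bayesian beliefs.

Two of our tools are classical. Masking a sign by an independent fair sign is the one-time pad (Shannon, 1949). Lemma 4 is a variant of the standard encoding of Post's correspondence problem by matrices and probabilistic automata (Paterson, 1970; Paz, 1971; Gimbert and Oualhadj, 2010). Madani et al. (2003) use such automata to prove that certain planning problems are undecidable. Our agents make no choices, and the new step is to make truthful reporting of beliefs run the automaton and test its output.

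## 3. The model

### 3.1. Agents and observations

There are $n\ge2$ agents, a finite set of states $\Theta$ with at least two elements, and a common prior $\nu_0$ with full support. Given the state $\theta$, signal profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$, $t\ge1$, are i.i.d. on a finite set $S=S_1\times\dots\times S_n$, with law $\ell(\cdot|\theta)$. Agent $i$ sees $\omega_{i,t}$.

As in JMST, $\ell(s|\theta)>0$ for all $s$ and $\theta$. We call $\ell$ an *information structure*, and say that it is *rational* if its entries are rational numbers. We write $\mathbb P^\theta$ and $\mathbb E^\theta$ for probability and expectation in state $\theta$.

Two distinct states are *twins* if every agent's marginal $\ell_i(\cdot|\theta)$ is the same in both. Their joint distributions may differ.

### 3.2. Social structure

A network $G$ assigns to each agent $i$ a set $\mathcal N_i$ of other agents whose beliefs she hears. Let $d(j,i)$ be the smallest number of steps in which a message can travel from $j$ to $i$, with $d(i,i)=0$. All networks in this paper are strongly connected, so these distances are finite.

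### 3.3. Belief updates

The network and the joint likelihoods are commonly known. Information and beliefs are defined recursively by

$$\mathcal I_{i,t}=\sigma\big(\omega_{i,1},\dots,\omega_{i,t};\ \nu_{j,r}:j\in\mathcal N_i,\ r<t\big),\qquad \nu_{i,t}(\theta)=\Pr(\theta\mid\mathcal I_{i,t}).$$

**Definition 1.** The agents *learn* if $\nu_{i,t}(\theta)\to1$, $\mathbb P^\theta$-almost surely, for every $i$ and $\theta$.

This is the model of Section 5 of JMST. Their Proposition 4 states that the agents learn if there are no twins.

Fix a reference state $0$, and let $L_t(\theta)$ be the likelihood ratio of the date-$t$ data in state $\theta$ against state $0$. By Bayes' rule,

$$\frac{\nu_{i,t}(\theta)}{\nu_{i,t}(0)}=\frac{\nu_0(\theta)}{\nu_0(0)}\Lambda_{i,t}(\theta),\qquad \Lambda_{i,t}(\theta)=\mathbb E^0\Big[\prod_{r\le t}L_r(\theta)\Bigm|\mathcal I_{i,t}\Big].\tag{1}$$

The data here may include unobserved variables of which $\omega_t$ is a function. Reporting $\nu_{i,t}$ is equivalent to reporting the vector $\Lambda_{i,t}$, so whether the agents learn does not depend on the prior.

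**Definition 2.** States $0$ and $1$ are *confounded* if $\Lambda_{i,t}(1)=1$ for all agents, dates and signal histories.

When two states are confounded, nobody ever revises the prior odds between them.

## 4. Learning correlations

### 4.1. The role of a third state

If $\Theta$ consists of two twins, no private signal moves any belief. By induction no report is informative, and the twins are confounded. With two states, the condition of JMST is therefore necessary and sufficient. A third state changes this.

**Example 1.** Two agents observe signs $s_1,s_2\in\{\pm1\}$, with

$$\ell(s|0)=\tfrac14,\qquad \ell(s|1)=\tfrac14\big(1+\tfrac12s_1s_2\big),\qquad \ell(s|2)=\tfrac14\big(1+\tfrac12s_1\big)\big(1+\tfrac12s_2\big).$$

States $0$ and $1$ are twins. If both agents know all signals before date $t$, then $\Lambda_{i,t}(2)$ is a known number times $1+\omega_{i,t}/2$, so it discloses $\omega_{i,t}$. By induction every signal becomes public, and the agents learn. In states $0$ and $1$ they learn by discussing a hypothesis that they are in the process of rejecting.

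Almost any additional hypothesis has this effect.

**Proposition 1.** *Fix pairwise distinct joint distributions for all states but one. For Lebesgue-almost every distribution assigned to the remaining state, and on every strongly connected network,*

$$\mathcal I_{i,t}=\sigma\big(\omega_{j,r}:\ 1\le j\le n,\ r\le t-d(j,i)\big)\quad\text{for all }i,t,$$

*and the agents learn.*

### 4.2. Dependence on the network

Proposition 1 shares with the results of JMST the feature that the shape of the network is irrelevant. In general, learning can depend on the network in any way at all.

**Proposition 2.** *Let $\mathcal G$ be any family of strongly connected networks on agents $1,\dots,n$. There is a rational information structure on $\Theta=\{0,1,2\}$, in which $0$ and $1$ are twins, such that:*

*(a) on every network in $\mathcal G$, the agents learn;*

*(b) on every other strongly connected network, states $0$ and $1$ are confounded.*

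In particular, adding one link can turn complete learning into confounding, and so can deleting one. When $\mathcal G$ is nonempty, the failure in (b) is purely one of communication, since the same signals suffice in (a).

The proof uses two properties of Bayesian reports. An agent who reacts to noisy evidence discloses its precision through the size of her reaction. An agent who already knows the fact at issue does not react, and the precision stays private. Whether the precision becomes public thus depends on which of two messages reaches her first. Finitely many such races identify the network. We arrange that the precisions are exactly the data needed to detect the correlation that separates the twins.

### 4.3. Undecidability

One might still hope to characterize learning network by network. Our main result rules this out for the smallest network.

**Proposition 3.** *No algorithm decides, given a rational information structure with two agents and three states, whether the agents learn. This remains true under the promise that:*

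*(a) the three joint distributions are distinct, and $0$ and $1$ are the only twins;*

*(b) both agents asymptotically learn whether the state is $2$;*

*(c) either the agents learn, or $0$ and $1$ are confounded.*

By Section 4.1, three states is the smallest number for which this can hold.

The intuition is as follows. A change in agent 1's belief combines her reaction to today's signal with her reassessment of an earlier one. When the two cancel, agent 2 learns that two quantities from different dates are equal, without learning their value. A run of cancellations links independent observations into a hidden Markov chain. Agent 2's inference along the chain multiplies matrices in a random order, and every finite order eventually occurs. When the result is exactly zero he has nothing to report about a certain fact, and agent 1 falls back on noisy evidence. This discloses its precision, which is what separates the twins. Learning therefore occurs exactly when some matrix product gives zero.

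The overlap between conversations is essential. Suppose that after each signal the two agents could exchange beliefs until nothing more was disclosed. They would reach a common posterior in finitely many rounds (Geanakoplos and Polemarchakis, 1982). By (1), the next period would repeat the same procedure on fresh signals. The transcripts, expressed as likelihood ratios, would be i.i.d., and learning would occur exactly when their distributions differed across states. That is a finite computation.

**Corollary 1.** *(a) Learning is undecidable, for three-state rational information structures, on every fixed strongly connected network in which some two agents hear each other.*

*(b) Consider two agents, three states and the uniform prior. There is no computable function $B$ on rational information structures such that, whenever the agents learn, $\nu_{1,t}(0)>1/2$ has positive probability for some $t\le B(\ell)$.*

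## 5. Non-Bayesian learning

The rule of JMST is

$$\mu_{i,t+1}(\theta)=a_{ii}\,\frac{\mu_{i,t}(\theta)\,\ell_i(\omega_{i,t+1}|\theta)}{\sum_{\theta'}\mu_{i,t}(\theta')\,\ell_i(\omega_{i,t+1}|\theta')}+\sum_{j\in\mathcal N_i}a_{ij}\,\mu_{j,t}(\theta),\tag{2}$$

where each agent's weights are positive and sum to one. Their Proposition 3 states that, on a strongly connected network, all beliefs converge almost surely to the true state if it has no twin and some agent gives it positive prior probability.

Start (2) from the common prior. The beliefs in two twins obey the same linear recursion, so their ratio never changes. Merging each class of twins into one state and applying the cited proposition gives

$$\mu_{i,t}\to\nu_0\big(\cdot\mid\theta\text{ and its twins}\big)\qquad\mathbb P^\theta\text{-a.s.}\tag{3}$$

The non-Bayesian limit can thus be read off the marginals. Without twins it equals the Bayesian limit, as JMST show. The exact scope of this equivalence cannot be computed.

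**Corollary 2.** *No algorithm decides, given a rational information structure with two agents and three states, whether Bayesian beliefs and the beliefs (2), started from the same full-support prior, almost surely have the same limit in every state.*

## 6. Conclusions

When states differ only in the correlation of signals, the non-Bayesian rule with a common prior never separates them. Bayesian agents may, but only through what their beliefs about other hypotheses happen to disclose. Whether this is enough can depend arbitrarily on the network, and is undecidable for two agents.

Our constructions require exact reports and large signal spaces. We do not know whether learning is decidable when beliefs are rounded to a fixed precision, or when each agent's signal is binary.

## Appendix A. Proofs

### A.1. Two auxiliary lemmas

Say that agent $i$ *separates* two states if some event in $\mathcal I_{i,\infty}=\sigma(\bigcup_t\mathcal I_{i,t})$ has probability one in the first and zero in the second.

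**Lemma 1.** *If agent $i$ separates every state in $\Theta'\subset\Theta$ from every state outside it, then $\nu_{i,t}(\Theta')\to1$, $\mathbb P^\theta$-a.s., for each $\theta\in\Theta'$.*

**Proof.** Let $E_{\theta\theta'}$ be the separating events. Up to a null set, $\bigcup_{\theta\in\Theta'}\bigcap_{\theta'\notin\Theta'}E_{\theta\theta'}$ is the event that the state lies in $\Theta'$. Apply Lévy's zero–one law. □

A *sign* is a variable with values in $\{\pm1\}$. Let $\rho(1)=1/2$ and $\rho(-1)=1/4$. An *evidence triple* consists of signs $(T,k,z)$ with law

$$P(T,k,z)=\tfrac18\big(1+\rho(k)zT\big).$$

Here $T$ is a fact, $z$ is a noisy copy of it, and the *key* $k$ sets the precision of the copy. For $\varepsilon\in(0,1)$, let $P'=(1+\varepsilon T)P$.

**Lemma 2.** *Under both $P$ and $P'$, the key is fair and independent of $T$. Under $P$, the sign $T$ is fair. The likelihood ratio of $P'$ to $P$ equals $1$ for an observer of $k$ alone, $1+\varepsilon\rho(k)z$ for an observer of $(k,z)$, and $1+\varepsilon T$ for anyone who observes $T$. The second ratio determines $(k,z)$.*

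**Proof.** Summing over $z$ shows that $(T,k)$ is uniform under $P$. Also $E_P[T|k,z]=\rho(k)z$, and this takes four distinct values. □

### A.2. Proof of Proposition 1

Let $q$ be the distribution assigned to the remaining state $\theta^\circ$, and take a reference state $0\ne\theta^\circ$. Denote by $\mathcal K_{i,t}$ the $\sigma$-field on the right of the claimed identity. For an atom $x$ of $\mathcal K_{j,t}$, the ratio $R(x)=\mathbb P^{\theta^\circ}(x)/\mathbb P^0(x)$ is a polynomial in $q$.

Let $x\ne x'$ be atoms of $\mathcal K_{j,t}$ inside the same atom of $\mathcal K_{j,t-1}$. They differ in at most one signal of each agent $l$, namely that of date $t-d(l,j)$. Call its values $x_l$ and $x_l'$. For product distributions $q=\bigotimes_l q_l$, the quotient $R(x)/R(x')$ is a constant times $\prod_l q_l(x_l)/q_l(x_l')$, which is not constant in $q$. So $R(x)=R(x')$ only on a null subset of the simplex.

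Discard these null sets for all $G,j,t,x,x'$, and discard the distributions of the other states. For every remaining $q$, the ratio $R$ and $\mathcal K_{j,t-1}$ together generate $\mathcal K_{j,t}$.

The claimed identity holds at $t=1$. Suppose that it holds at $t$. For $j\in\mathcal N_i$ we have $\mathcal K_{j,t-1}\subset\mathcal K_{i,t}$, so hearing $\nu_{j,t}$ is equivalent for agent $i$ to observing $\mathcal K_{j,t}$. Since $d(l,i)=1+\min_{j\in\mathcal N_i}d(l,j)$ for $l\ne i$, the identity holds at $t+1$.

Each agent thus comes to know every signal. The strong law of large numbers and Lemma 1 give learning. □

### A.3. Proof of Proposition 2

If $\mathcal G$ is empty, take three identical distributions. Assume from now on that it is not. Below, $d$ is the distance in the actual network $G$.

**Identifying a network.** For a strongly connected network $H$ with neighborhoods $\mathcal N_i^H$, consider the following inequalities, for all $i$ and all $j\in\mathcal N_i^H$:

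$$d(j,i)<d(l,i)\qquad\text{for }l\notin\mathcal N_i^H\cup\{i\},\tag{4}$$

$$d(j,i)<d(l',l)+d(l,i)\qquad\text{for }l\ne i,\ l'\ne l.\tag{5}$$

They all hold if and only if $G=H$. Indeed, if $G=H$, each left side is $1$ and each right side is at least $2$. If $i$ hears $l$ in $G$ but not in $H$, then (4) fails. If $i$ hears $j$ in $H$ but not in $G$, then (5) fails for $l\in\mathcal N_i$ and $l'\in\mathcal N_l$.

**Packets.** We build a finite list of *packets*. Each packet $\gamma$ has an owner $o(\gamma)$. It may have a *trigger* and a *blocker*, which are earlier packets owned by agents other than $o(\gamma)$. Define times in $\{0,1,\dots,\infty\}$ recursively:

- $\alpha_\gamma=\lambda_\beta+d(o(\beta),o(\gamma))$ if $\gamma$ has trigger $\beta$, and $\alpha_\gamma=0$ if it has none;
- $\tau_\gamma=\lambda_\beta+d(o(\beta),o(\gamma))$ if $\gamma$ has blocker $\beta$, and $\tau_\gamma=\infty$ if it has none;
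- $\lambda_\gamma=\alpha_\gamma$ if $\alpha_\gamma<\tau_\gamma$, and $\lambda_\gamma=\infty$ otherwise.

Call a packet *plain* if it has neither trigger nor blocker. For each $H\in\mathcal G$ and each of its inequalities, create a *race packet* owned by $i$, using fresh packets throughout. Its trigger is a plain packet of $j$. For (4), its blocker is a plain packet of $l$. For (5), its blocker is a packet of $l$ that has no blocker and is triggered by a plain packet of $l'$. The race packet has $\lambda<\infty$ exactly when the inequality holds.

If $i\ne1$, put the race packet in a set $C_H$. If $i=1$, put in $C_H$ instead a new packet of agent 2, triggered by the race packet and with no blocker. Then $C_H$ is nonempty and contains no packet of agent 1, and

$$\xi_H:=\max_{\gamma\in C_H}\big(\lambda_\gamma+d(o(\gamma),1)\big)<\infty\iff G=H.\tag{6}$$

The times depend on $G$, but the list of packets does not.

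**Signals.** In state $0$, draw independently at each date an evidence triple $(T_\gamma,k_\gamma,z_\gamma)$ for each packet and a fair sign $X_H$ for each $H\in\mathcal G$. Define the other states by

$$L(1)=\prod_{H\in\mathcal G}\big(1+\tfrac12X_H\big),\qquad L(2)=\prod_\gamma(1+\varepsilon_\gamma T_\gamma).$$

Choose rational $\varepsilon_\gamma\in(0,1)$ so that the product

$$\prod_\gamma(1+\varepsilon_\gamma x_\gamma)(1+\varepsilon_\gamma x'_\gamma),\qquad x_\gamma\in\{0,\pm\tfrac14,\pm\tfrac12\},\quad x'_\gamma\in\{0,\pm1\},\tag{7}$$

determines all $x_\gamma$ and $x'_\gamma$. This is possible because the finitely many choices give distinct polynomials in $(\varepsilon_\gamma)$.

The owner of $\gamma$ observes:

- the key $k_\gamma$;
- the product $z_\gamma k_\beta$ if $\gamma$ has trigger $\beta$, and $z_\gamma$ itself if it has no trigger;
- the product $T_\gamma k_\beta$ if $\gamma$ has blocker $\beta$.

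Agent 1 also observes $X_H\prod_{\gamma\in C_H}k_\gamma$ for each $H\in\mathcal G$. We call the keys in these products *masks*. Each key is used as a mask at most once, and never in its owner's signal. Given the keys, the other observed signs are separate variables multiplied by known signs. Every signal profile therefore has positive probability.

**The dialogue.** Say that a variable drawn at date $r\ge1$ is *listed* for agent $i$ at date $t$ in the following cases:

- $(k_\gamma,z_\gamma)$, if $t-r\ge\lambda_\gamma+d(o(\gamma),i)$;
- $T_\gamma$, if $t-r\ge\tau_\gamma+d(o(\gamma),i)$;
- $X_H$, if $t-r\ge\xi_H+d(1,i)$.

Let $\mathcal V_{i,t}$ be generated by the listed variables, and $\mathcal P_{i,t}$ by agent $i$'s own signals up to $t$.

**Lemma 3.** *We have $\mathcal I_{i,t}=\mathcal P_{i,t}\vee\mathcal V_{i,t}$. Moreover, $\Lambda_{i,t}(1)$ is the product of $1+X_H/2$ over the listed variables $X_H$. The ratio $\Lambda_{i,t}(2)$ has one factor for each packet and date. This factor is $1+\varepsilon_\gamma T_\gamma$ if $T_\gamma$ is listed, $1+\varepsilon_\gamma\rho(k_\gamma)z_\gamma$ if only $(k_\gamma,z_\gamma)$ is listed, and $1$ otherwise.*

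**Proof.** *Step 1: the formula for information implies those for beliefs.* Dates are independent and the lists are deterministic, so we may consider a single date.

Suppose that a product observed by $i$ contains an unlisted mask $k_\beta$. Then neither $k_\beta$ nor $z_\beta$ occurs elsewhere in her information. By Lemma 2, in every state the product is a fair sign independent of the rest of her information. Discard such products one at a time.

In each remaining product all masks are listed, so she recovers the masked variable. A recovered $T_\gamma$ or $X_H$ is listed, by the definition of $\tau_\gamma$ or $\xi_H$. If she recovers $z_\gamma$, then $t-r\ge\alpha_\gamma$. Either $\alpha_\gamma<\tau_\gamma$ and $(k_\gamma,z_\gamma)$ is listed, or $\tau_\gamma\le\alpha_\gamma$ and $T_\gamma$ is listed.

Her information has thus been reduced to the listed variables, her own keys, and some $z_\gamma$ for which $T_\gamma$ is listed. The triples and the $X_H$ are independent in every state, so Lemma 2 gives the stated ratios.

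*Step 2: these formulas imply $\mathcal V_{j,t}=\mathcal V_{j,t-1}\vee\sigma(\nu_{j,t})$.* The belief is $\mathcal V_{j,t}$-measurable. Between $t-1$ and $t$, the list gains at most one pair $(k_\gamma,z_\gamma)$ and at most one $T_\gamma$ for each $\gamma$. The fact belonging to a newly listed pair is not yet listed, because a finite $\lambda_\gamma$ is smaller than $\tau_\gamma$.

Dividing $\Lambda_{j,t}(2)$ by its factors that involve previously listed variables leaves a product of the form (7). This determines the new pairs and facts. By (6), at most one $X_H$ is new, and $\Lambda_{j,t}(1)$ determines it.

*Step 3: induction.* The information formula holds at $t=1$. Suppose that it holds at $t$. For $j\in\mathcal N_i$ we have $\mathcal V_{j,t-1}\subset\mathcal V_{i,t}$, so Steps 1 and 2 give

$$\mathcal I_{i,t+1}=\mathcal P_{i,t+1}\vee\mathcal V_{i,t}\vee\bigvee_{j\in\mathcal N_i}\mathcal V_{j,t}\ \subset\ \mathcal P_{i,t+1}\vee\mathcal V_{i,t+1}.$$

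Conversely, take a variable listed for $i$ at $t+1$, and regard $X_H$ as owned by agent 1. If another agent owns the variable, it is listed at $t$ for a neighbor of $i$ on a shortest path from the owner. If $i$ owns it, its masks are listed keys of other agents, so she recovers it from her signal. □

At $t=1$ no $X_H$ is listed, so $\Lambda_{i,1}(1)=1$ and states $0$ and $1$ are twins. If $G\notin\mathcal G$, then by (6) no $X_H$ is ever listed, which proves (b).

If $G\in\mathcal G$, every agent comes to know $X_G$ for every date. These signs are i.i.d., with mean $1/2$ in state $1$ and mean $0$ otherwise. She also comes to know every $z_\gamma$ of a plain packet $\gamma$. These have mean $3\varepsilon_\gamma/8$ in state $2$ and mean $0$ otherwise. The strong law and Lemma 1 prove (a). □

### A.4. Proof of Proposition 3

An instance of Post's correspondence problem is a finite family $(p_w,p'_w)_{w\in\Sigma}$ of pairs of nonempty strings over $\{1,2\}$. For a word $v=v_1\cdots v_N$ over $\Sigma$, let $p_v=p_{v_1}\cdots p_{v_N}$, and define $p'_v$ likewise. A *solution* is a nonempty word with $p_v=p'_v$. No algorithm decides whether an instance has a solution (Post, 1946).

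Let $Q=\{\pm1\}\times\{0,1,2,3\}$, and define $f:Q\to\{\pm1\}$ by $f(s,j)=s$.

**Lemma 4.** *From an instance one can compute rational stochastic matrices $(M_w)_{w\in\Sigma}$ on $Q$ with the following property. Writing $M_v=M_{v_1}\cdots M_{v_N}$, some vector $M_vf$ has a zero entry if and only if the instance has a solution.*

**Proof.** For a string $p$, let $[p]$ be the integer whose base-3 digits are those of $p$, least significant first. This map is injective, and $[pp']=[p]+3^{|p|}[p']$. Put

$$e_0(v)=[p_v]-[p'_v],\qquad e_1(v)=[p_v]+1,\qquad e_2(v)=[p'_v]+1,\qquad e_3(v)=1.$$

Each $e_j(wv)$ is an integer affine function of $[p_v]$ and $[p'_v]$. So one can compute integers $C_w(j,l)$ with $e_j(wv)=\sum_{l=1}^3C_w(j,l)e_l(v)$. Choose an integer $D$ larger than every $\sum_l|C_w(j,l)|$.

From $(s,j)$, let $M_w$ move to $(s\operatorname{sgn}C_w(j,l),\,l)$ with probability $|C_w(j,l)|/D$, for $l=1,2,3$. Divide the remaining probability equally between $(1,3)$ and $(-1,3)$. Since $e_1=e_2=e_3=1$ at the empty word, induction gives

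$$(M_vf)(s,j)=sD^{-|v|}e_j(v)$$

for nonempty $v$. Only $e_0$ can vanish, and for nonempty $v$ it does so exactly at solutions. For the empty word, $M_vf=f$ has no zero entry. □

**Signals.** Add a letter $\#$, and let $M_\#$ send every element of $Q$ to a fixed $q_0$. In state $0$, draw the following three independent groups of variables at each date. Superscripts are labels.

- A letter $w$ uniform on $\Sigma\cup\{\#\}$, an independent $a$ uniform on $Q$, an element $b$ with law $M_w(a,\cdot)$, and a sign $h$. If $w=\#$, then $h=f(a)$. Otherwise $h$ is an independent fair sign. Thus $h$ is fair given $w$.
- An evidence triple $(T,k,z)$.
- Independent fair signs $m,g,g',c^1,c^2,c^3,c^4,X$.

The agents observe

$$\omega_1=(w,a,b,h,m,k,c^1,c^3,\ c^4g,\ zg'),\qquad \omega_2=(g,g',\ c^2m,\ Th,\ Xk).$$

For parameters in $(0,1)$ to be chosen below, set

$$F^1=1+u(w,m)c^1,\quad F^2=1+u'(g,g')c^2,\quad F^3=1+x_ac^3,\quad F^4=1+\frac{x_b}{1+x_b}c^4.$$

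Define the other states by

$$L(1)=1+\tfrac12X\,\mathbf 1\{w=\#\},\qquad L(2)=F^1F^2F^3F^4\,(1+\varepsilon T).$$

Both are positive and have mean one. Let $S_1$ be the support of $\omega_1$, and let $S_2=\{\pm1\}^5$. Given any pair in $S_1\times S_2$, one can solve for $c^4,z,c^2,T,X$. Hence the structure has full support.

Subscripts now denote dates, and any factor with a nonpositive date equals $1$. Put

$$J_t=F^3_tF^4_{t-2}.$$

We choose rational parameters with three properties.

**(P1)** For $t\ge3$, we have $J_t=1$ exactly when $a_t=b_{t-2}$, $c^3_t=1$ and $c^4_{t-2}=-1$. Any other value of $J_t$ determines $(a_t,b_{t-2},c^3_t,c^4_{t-2})$. For $t\le2$, $J_t$ differs from $1$ and determines $(a_t,c^3_t)$.

**(P2)** For $\kappa\in[1-\varepsilon,1+\varepsilon]$, the product $F^1_tJ_t\kappa$ determines $(w_t,m_t,c^1_t,J_t,\kappa)$.

**(P3)** For such $\kappa$, the product $F^2_t\kappa$ determines $(g_t,g'_t,c^2_t,\kappa)$.

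For (P1), regard

$$\frac{(1+c^3x_a)\big(1+(1+c^4)x_b\big)}{1+x_b}$$

as a rational function of indeterminates $(x_q)_{q\in Q}$. If $a=b$ and $c^3=1$, it equals $1$ or $1+2x_b$, according to $c^4$. Otherwise it is in lowest terms, and its factors determine $(a,b,c^3,c^4)$. It suffices to take distinct rationals $x_q$ at which these finitely many distinct functions have distinct values.

Next choose $u$ so that the numbers $(1+c^1u(w,m))J$ are distinct for distinct $(w,m,c^1,J)$, where $J$ ranges over the finitely many possible values of $J_t$. This is possible because they are distinct polynomials in $u$. Choose $u'$ injective. Then (P2) and (P3) hold for all small $\varepsilon$. Each choice can be made by searching the rationals, so the information structure is computable from the instance.

**Agent 2's inference.** Let $\mathcal R_t=\sigma(w_r,J_r:r\le t)$ and $\phi_t=\mathbb E^0[h_t|\mathcal R_t]$. Call a date $r$ a *start* if $J_r\ne1$ or $w_{r-2}=\#$. Dates 1 and 2 are starts. At a start, $\mathcal R_r$ determines $a_r$: either (P1) reveals it, or $a_r=b_{r-2}=q_0$.

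**Lemma 5.** *Under $\mathbb P^0$ and given $\mathcal R_t$, the signs $h_1,\dots,h_t$ are independent with means $\phi_1,\dots,\phi_t$. If $w_t=\#$ and $r$ is the latest start among $t,t-2,\dots$, then*

$$\phi_t=(M_vf)(a_r),\qquad v=w_rw_{r+2}\cdots w_{t-2},\tag{8}$$

*where $v$ is a possibly empty word over $\Sigma$.*

**Proof.** Different $J_r$ use different coins. By (P1), the conditional law of $(a_r,b_r)_{r\le t}$ is proportional to

$$\prod_{r\le t}M_{w_r}(a_r,b_r)\,\psi_r .$$

Here $\psi_r=\mathbf 1\{a_r=b_{r-2}\}$ if $J_r=1$. Otherwise $\psi_r$ is the indicator that $a_r$, and $b_{r-2}$ if $r\ge3$, have the revealed values.

At a start $r\ge3$, both $a_r$ and $b_{r-2}$ are fixed. Cut the odd dates and the even dates just before each start. The displayed weight factorizes over the resulting runs, so they are conditionally independent.

The letter $\#$ can occur only at the end of a run, and at every date with another letter $h$ is an independent fair sign. Consider a run $r,r+2,\dots,r'$ with $w_{r'}=\#$. Since $b_{r'}=q_0$ whatever $a_{r'}$ is, later observations place no constraint on it. Thus $a_r,a_{r+2},\dots,a_{r'}$ is a Markov chain with known initial value and transition matrices $M_{w_r},\dots,M_{w_{r'-2}}$. The mean of $h_{r'}=f(a_{r'})$ is $(M_{w_r}\cdots M_{w_{r'-2}}f)(a_r)$. It is the same for every $t\ge r'$, and therefore equals $\phi_{r'}$. □

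**The dialogue.** Define

$$K'_t=1+\varepsilon\phi_tT_th_t,\qquad K_t=\begin{cases}1+\varepsilon T_t&\text{if }\phi_t\ne0,\\ 1+\varepsilon\rho(k_t)z_t&\text{if }\phi_t=0,\end{cases}$$

$$W_t=1+\tfrac12X_t\,\mathbf 1\{w_t=\#,\ \phi_t=0\}.$$

The next lemma shows that the date-$t$ signals are discussed on the following schedule.

| Date | Speaker | Factors entering the report | What the listener obtains |
|---|---|---|---|
| $t$ | 1 | $F^1_t$, $F^3_t$ | $w_t$, $J_t$ and the mask $m_t$ |
| $t+1$ | 2 | $F^2_t$, $K'_t$ | the masks $g_t,g'_t$, and $T_t$ if $\phi_t\ne0$ |
| $t+2$ | 1 | $F^4_t$, $K_t$ | $T_t$ if $\phi_t\neq0$, and $(k_t,z_t)$ if $\phi_t=0$ |
| $t+3$ | 2 | $W_t$ | $X_t$ if $w_t=\#$ and $\phi_t=0$ |

**Lemma 6.** *For all $t\ge1$,*

$$\begin{aligned}\mathcal I_{1,t}&=\sigma\big(\omega_{1,\le t};\ (g,g',c^2,K')_{\le t-2};\ W_{\le t-4}\big),\\ \mathcal I_{2,t}&=\sigma\big(\omega_{2,\le t};\ (w,m,c^1,J)_{\le t-1};\ K_{\le t-3}\big),\end{aligned}\tag{9}$$

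*and*

$$\Lambda_{1,t}(1)=\prod_{r\le t-4}W_r,\qquad \Lambda_{1,t}(2)=\prod_{r\le t}F^1_rJ_r\prod_{r\le t-2}F^2_rK_r,\tag{10}$$

$$\Lambda_{2,t}(1)=\prod_{r\le t-3}W_r,\qquad \Lambda_{2,t}(2)=K'_{t-1}K'_{t-2}\prod_{r\le t-1}F^1_rJ_rF^2_r\prod_{r\le t-3}K_r.\tag{11}$$

**Proof.** Formula (9) holds at $t=1$. We assume it at $t$, derive (10) and (11) from (1), and then obtain (9) at $t+1$. All expectations are under $\mathbb P^0$.

*Agent 1's belief.* By (9), she knows $(w,a,b,h,m,c^1,c^3)_{\le t}$ and $(g,g',c^2,c^4)_{\le t-2}$. Condition on these variables. They determine $J_r$ and $\phi_r$ for $r\le t$, and also

$$\prod_{r\le t}F^1_rF^3_r\prod_{r\le t-2}F^2_rF^4_r=\prod_{r\le t}F^1_rJ_r\prod_{r\le t-2}F^2_r.$$

The other variables retain their original laws and are independent across dates.

For $r\in\{t-1,t\}$, her remaining information is $(k,c^4g,zg')_r$. It does not involve $c^2_r$, so $F^2_r$ integrates to one. It is independent of $(c^4,T,X)_r$, so $F^4_r(1+\varepsilon T_r)$ and $L_r(1)$ have conditional mean one.

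For $r\le t-2$, her remaining information is $(k_r,z_r)$, together with $T_r$ if $\phi_r\ne0$, and $W_r$ if $r\le t-4$. By Lemma 2, the conditional mean of $1+\varepsilon T_r$ is $K_r$. That of $L_r(1)$ is $W_r$ if $r\le t-4$, and one otherwise. This proves (10).

*Agent 2's belief.* Knowing $m_r$, he recovers $c^2_r$ for $r\le t-1$. So he knows $\prod_{r\le t-1}F^1_rJ_rF^2_r$. The coins in $F^1_t$, $F^3_t$, $F^4_{t-2}$, $F^4_{t-1}$ and $F^4_t$ do not enter his information, so these factors integrate to one.

Of date $t$ he knows only $\omega_{2,t}$. The masks $m_t,h_t,k_t$ are independent fair signs, independent of $(w,g,g',c^2,T,X)_t$. Hence $F^2_t(1+\varepsilon T_t)$ and $L_t(1)$ have conditional mean one.

Now condition on $\mathcal R_{t-1}$ and on $(m,c^1,g,g',c^2)_{\le t-1}$, all of which he knows. By Lemma 5, the vectors $(h,T,k,z,X)_r$, $r\le t-1$, are independent. In each, $h_r$ has mean $\phi_r$ and is independent of the other four variables, which have their original law. His remaining information about date $r$ is $T_rh_r$, $X_rk_r$ and, if $r\le t-3$, $K_r$. There are three cases.

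- If $r\in\{t-2,t-1\}$, the conditional mean of $T_r$ is $\phi_rT_rh_r$ and that of $X_r$ is zero. The contributions to $\Lambda_{2,t}(2)$ and $\Lambda_{2,t}(1)$ are $K'_r$ and $1$.
- If $r\le t-3$ and $\phi_r\ne0$, then $K_r$ reveals $T_r$. The key is fair and independent of $(T_r,h_r)$, so $X_r$ still has mean zero. The contributions are $K_r$ and $1=W_r$.
- If $r\le t-3$ and $\phi_r=0$, then $h_r$ is fair, so $T_rh_r$ is independent of $(T,k,z,X)_r$. The factor $K_r$ reveals $(k_r,z_r)$, and hence he recovers $X_r$. By Lemma 2 the contributions are $K_r$ and $W_r$.

This proves (11).

*The next date.* In (10), agent 2 already knows every factor except $F^1_tJ_tK_{t-2}$. By (P2), hearing the report is equivalent to learning $(w,m,c^1,J)_t$ and $K_{t-2}$. In (11), agent 1 already knows every factor except $W_{t-3}$ in the first ratio and $F^2_{t-1}K'_{t-1}$ in the second. By (P3), hearing the report is equivalent to learning $W_{t-3}$ and $(g,g',c^2,K')_{t-1}$. This is (9) at $t+1$. □

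**Proof of Proposition 3.** By Lemma 6, $\Lambda_{i,1}(1)=1$ for both agents, so $0$ and $1$ are twins. Their joint distributions differ, because the signal profile determines $w$ and $X$. The sign $c^1$, which agent 1 observes, has positive mean in state $2$ and mean zero in states $0$ and $1$. This gives (a). Both agents come to know every $c^1_t$, so the strong law and Lemma 1 give (b).

Suppose that the instance has no solution. By Lemma 4 and (8), $\phi_t\ne0$ whenever $w_t=\#$. Thus $W_t=1$ for all $t$, and by (10) and (11) states $0$ and $1$ are confounded.

Suppose instead that it has a solution, and choose $v$ and $q$ with $(M_vf)(q)=0$. For $r\ge1$, put $t=r+2|v|$ and consider the event

$$a_r=q,\qquad c^3_r=-1,\qquad w_rw_{r+2}\cdots w_t=v\#,\qquad J_{r+2}=J_{r+4}=\dots=J_t=1.$$

On this event $r$ is the latest start among $t,t-2,\dots$, so $w_t=\#$ and $\phi_t=0$. The event depends only on dates $r,\dots,t$, and has a positive probability that does not depend on $r$. Disjoint blocks of dates are independent. Hence, in states $0$ and $1$, almost surely infinitely many dates have $w_t=\#$ and $\phi_t=0$. These are exactly the dates with $W_t\ne1$.

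All variables other than the $X_t$ have the same joint law in states $0$ and $1$, and they determine these dates. Given those variables, the $X_t$ at these dates are i.i.d., with mean $0$ in state $0$ and $1/2$ in state $1$. The running average of $W_t$ along these dates therefore converges to $1$ in state $0$ and to $5/4$ in state $1$. Both agents come to know every $W_t$, so both separate $0$ from $1$. By Lemma 1 they learn.

Thus (c) holds, and the agents learn exactly when the instance has a solution. An algorithm that decided learning would decide Post's problem. □

### A.5. Proofs of the corollaries

**Proof of Corollary 1.** (a) Give the structure of Section A.4 to two agents who hear each other, and give everyone else a constant signal. By induction, the date-$t$ beliefs of the others are functions of the earlier reports of those two. They tell the two agents nothing new, so Lemma 6 still applies. If the two learn, then by Lemma 1 so does anyone who hears one of them, and by strong connectivity everyone does. Learning is again equivalent to the existence of a solution.

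(b) Suppose that $B$ exists. Given an instance, construct $\ell$ as in Section A.4. Compute agent 1's beliefs exactly on each of the finitely many signal histories of length at most $B(\ell)$. If the instance has a solution, one of these beliefs gives state $0$ probability greater than $1/2$. If it has none, then always $\nu_{1,t}(0)=\nu_{1,t}(1)\le1/2$. This would decide Post's problem. □

**Proof of Corollary 2.** Consider the structures of Proposition 3. By (3), the non-Bayesian limit is $\nu_0(\cdot|\{0,1\})$ in states $0$ and $1$, and the point mass on $2$ in state $2$. If $0$ and $1$ are confounded, property (b) shows that Bayesian beliefs have the same limit. If the Bayesian agents learn, the limits differ in state $0$. The limits therefore agree exactly when the Bayesian agents do not learn. □
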